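# The Exact Worst Case of Coreset Selection through the Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the selection of $B$ points that represent a dataset in Sinkhorn divergence, a criterion recently proposed for low-budget active learning. We ask which dataset is hardest to represent when the dimension is free and the ground cost is at most $M$. We prove that the worst-case divergence of the best selection lies between one half and one times
$$\varepsilon\log\Big(1+\frac{e^{M/\varepsilon}-1}{B}\Big),$$
and that both factors are optimal. The lower value is the exact answer for every budget when $\varepsilon\ge 4M$, and for every $\varepsilon$ when $B\ge C_0(M/\varepsilon)e^{2M/\varepsilon}$, with $C_0$ an absolute constant. Regular simplices are then extremal, and uniform random selection is minimax optimal. The proof also gives a dimension-free bias bound for empirical entropic transport with the optimal exponent. Finally, we show that gradient-based swap search has a worst case of order $\varepsilon e^{2M/\varepsilon}/B$, exponentially larger than that of random selection.

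## 1 Introduction

When labels are expensive, a learner must choose a few points to annotate before any classifier is available. Representation-based methods choose a subset, the coreset, whose distribution in a feature space resembles that of the data. Hajal et al. (2026) measure this resemblance by the Sinkhorn divergence (Genevay et al., 2018; Feydy et al., 2019) and minimize it over subsets of size $B$ with a swap algorithm, FW-Swap. Their statistical argument for this criterion is that its guarantees do not involve the dimension of the features.

Their guarantees are relative. The coreset loss is bounded in terms of the divergence of the selection, and that divergence is compared with the optimal one. This leaves open how large the optimum can be. *What divergence does a budget of $B$ points guarantee in every dimension, which datasets are the hardest, and does swapping achieve this guarantee?*

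Earlier work on Sinkhorn coresets has other aims. Kokot and Luedtke (2025) construct asymptotically lossless weighted coresets in fixed dimension, and Yin et al. (2025) study an optimization scheme for the Sinkhorn loss. The closest estimates concern random samples. One line of work gives bounds that depend on an ambient or intrinsic dimension (Genevay et al., 2019; Mena and Niles-Weed, 2019; Stromme, 2023), including the recent minimax rates of Leung et al. (2026). Without any dimension, Rigollet and Stromme (2025) bound the bias of the empirical entropic cost by $\kappa_0(\varepsilon)/B$. Their proof, written for $M=1$, loses a factor $e^{5/\varepsilon}$ in its strong concavity step alone, and they leave the dependence on $\varepsilon$ to future work. González-Sanz et al. (2026, Corollary 3.2) obtain a dimension-free bound of order $(M+\varepsilon)e^{6M/\varepsilon}/\sqrt B$. For the expected divergence of a sample, Hajal et al. (2026, Lemma 1) prove the bound
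$$\frac1B\Big(\kappa_0(\varepsilon)+\frac\varepsilon2\big(e^{M/\varepsilon}-1\big)\Big).\tag{1}$$

**Contributions.**

- **Worst-case value.** We determine the worst-case value of the selection problem within a factor of two for all parameters, and exactly for large budgets or large regularization. The same formula gives the exact finite-sample worst case of the expected empirical Sinkhorn divergence. In that range, $\kappa_0$ can be deleted from (1), and the remaining constant is optimal.
- **Bias with the optimal exponent.** We bound the one-sample bias of the entropic cost by $\varepsilon\log(1+(e^{M/\varepsilon}-1)/B)$, for every sample size.
- **Sharp guarantee for swaps.** We give an explicit bound for FW-Swap that needs no mixture term. We show that its factor $e^{2M/\varepsilon}$ is necessary for the swap phase.

## 2 Worst-case budgets for the Sinkhorn divergence

Section 2.1 fixes the notation and Section 2.2 states the problem. Section 2.3 solves a family of examples, and Section 2.4 compares all other datasets with them.

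### 2.1 Preliminaries on optimal transport

Unless stated otherwise, the ground cost $c$ is the Euclidean distance or its square. In both cases $k=e^{-c/\varepsilon}$ is a positive semidefinite kernel. All measures are compactly supported probability measures, and $\alpha(f)=\int f\,d\alpha$. The entropic cost and the Sinkhorn divergence are
$$S_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi,\alpha\otimes\beta),$$
$$D_\varepsilon(\alpha,\beta)=S_\varepsilon(\alpha,\beta)-\tfrac12S_\varepsilon(\alpha,\alpha)-\tfrac12S_\varepsilon(\beta,\beta).$$

We use the following standard facts (Feydy et al., 2019; Peyré and Cuturi, 2019). First,
$$S_\varepsilon(\alpha,\beta)=\max_{f,g}\ \alpha(f)+\beta(g)-\varepsilon\iint\big(e^{(f\oplus g-c)/\varepsilon}-1\big)\,d\alpha\,d\beta.\tag{2}$$
The optimal potentials are unique up to a shift, and the optimal plan has density $e^{(f\oplus g-c)/\varepsilon}$ with respect to $\alpha\otimes\beta$. We extend the potentials outside the supports by
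$$g(y)=-\varepsilon\log\int e^{f(x)/\varepsilon}k(x,y)\,d\alpha(x)\tag{3}$$
and the symmetric formula for $f$. On a set where $0\le c\le M$, each potential has oscillation at most $M$, where $\operatorname{osc}=\max-\min$.

Second, $S_\varepsilon$ and $D_\varepsilon$ are convex in each argument. The gradient of $D_\varepsilon(\cdot,\beta)$ at $\alpha$ is
$$h_\alpha=f-p,\tag{4}$$
where $(p,p)$ is optimal for $S_\varepsilon(\alpha,\alpha)$. With the extension (3), this also holds when some weights of $\alpha$ vanish.

### 2.2 Worst-case framework for coreset selection

Let $\mathcal D=\{y_i\}_{i\in[n]}$ be a dataset, with repetitions allowed, and let $\hat\mu^{\mathcal D}$ be its empirical measure. Let $\mathcal V_{n,B}$ be the set of vectors in $\{0,1\}^n$ with $B$ ones, and let $\hat\mu_{\mathbf x}$ be the empirical measure of the points selected by $\mathbf x$. For $M>0$ we define
$$V_B=\sup_{\mathcal D}\ \min_{\mathbf x\in\mathcal V_{n,B}}D_\varepsilon(\hat\mu_{\mathbf x},\hat\mu^{\mathcal D}),\qquad \overline V_B=\sup_\mu\ \mathbb E\,D_\varepsilon(\hat\mu_B,\mu).$$
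Here $\hat\mu_B$ is the empirical measure of $B$ independent draws from $\mu$. The suprema range over all dimensions, and over all datasets with $n\ge B$, respectively all measures, on whose support $c\le M$.

On average, a uniformly random subset is at least as good as independent draws (Lemma 1). Hence $V_B\le\overline V_B$, and upper bounds on $\overline V_B$ are achieved by random selection. Throughout, we write
$$q=e^{-M/\varepsilon},\qquad\theta=e^{M/\varepsilon}-1,\qquad\eta=\theta/B,\qquad L=\log(1+\eta).$$

### 2.3 Sinkhorn coresets on regular simplices

Let $\mathtt{RS}(n)$ consist of the $n$ vertices of a regular simplex with all pairwise costs equal to $M$. Let $\eta_*\approx2.513$ be the positive root of $\eta=2\log(1+\eta)$.

**Proposition 1** (Simplex instances). *On $\mathtt{RS}(n)$, with $t=B/n$, every selection satisfies*
$$\frac1\varepsilon D_\varepsilon(\hat\mu_{\mathbf x},\hat\mu^{\mathcal D})=\Big(\frac12-t\Big)L+\frac12\log(1+t\eta).\tag{5}$$
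*Consequently:*

- *$V_B\ge\varepsilon L/2$, with strict inequality when $\eta>\eta_*$;*
- *$V_B\ge\varepsilon\big(L-\frac12\log(3L)-\frac12\big)$ when $L\ge1$.*

The proof is in Appendix A. For $\eta\le\eta_*$, the supremum of (5) is approached as $n\to\infty$. For smaller budgets, a simplex with finitely many vertices is harder.

### 2.4 Dimension-free bounds for the Sinkhorn divergence coreset

Our first theorem controls the two halves of the divergence. It needs no positivity of the kernel.

**Theorem 1** (Bias of the entropic cost). *For every continuous cost with values in $[0,M]$, all $\mu,\nu$, all $\varepsilon>0$ and all $B\ge1$,*
$$0\le\mathbb E\,S_\varepsilon(\hat\mu_B,\nu)-S_\varepsilon(\mu,\nu)\le\varepsilon L,\tag{6}$$
$$\mathbb E\big[S_\varepsilon(\hat\mu_B,\mu)-S_\varepsilon(\hat\mu_B,\hat\mu_B)\big]\le\varepsilon L.\tag{7}$$
*The bound (7) is optimal for every $(B,M,\varepsilon)$. The upper bound in (6) is optimal up to a factor $1+o(1)$ as $\eta\to\infty$.*

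Applying (6) twice, conditionally, bounds the bias for two independent samples of size $B$ by $2\varepsilon L$. One may therefore take $\kappa_0(\varepsilon)=2\varepsilon(e^{M/\varepsilon}-1)$ in the theorem of Rigollet and Stromme, and the exponent $M/\varepsilon$ cannot be lowered.

We can now state the main result.

**Theorem 2** (Worst-case value of the selection problem).

*(i) For all $B,M,\varepsilon$, we have $\varepsilon L/2\le V_B\le\overline V_B\le\varepsilon L$.*

*(ii) There is an absolute constant $C_0$ such that, if $\varepsilon\ge4M$ or $B\ge C_0\frac M\varepsilon e^{2M/\varepsilon}$, then*
$$V_B=\overline V_B=\frac\varepsilon2\log\Big(1+\frac{e^{M/\varepsilon}-1}B\Big).\tag{8}$$

By Proposition 1, formula (8) fails when $\eta>\eta_*$, and $V_B/(\varepsilon L)\to1$ as $\eta\to\infty$. Both constants in (i) are thus optimal. To guarantee a divergence of at most $\Delta$, a budget of at least $\theta/(e^{\Delta/\varepsilon}-1)$ suffices, and one of at least $\theta/(e^{2\Delta/\varepsilon}-1)$ is necessary.

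For the squared distance and $\varepsilon\to\infty$, the divergence tends to the squared distance between the means, and (8) tends to $M/(2B)$. This is the sharp constant of the dimension-free Carathéodory theorem, which goes back to Maurey's sampling argument (see Adiprasito et al., 2020). Theorem 2 is its counterpart at finite regularization.

Theorem 1 and part (i) are proved in Appendix B. Part (ii) is proved in Appendix D, through a sharp trace inequality for the Markov operator of the self-transport plan.

## 3 Solution methods in the worst case

Section 3.1 recalls the swap algorithm, and Section 3.2 compares its guarantee with Theorem 2.

### 3.1 The swap algorithm

For a mixture parameter $\lambda\in[0,1)$, put $\alpha^\lambda_{\mathbf x}=(1-\lambda)\hat\mu_{\mathbf x}+\lambda\hat\mu^{\mathcal D}$. Let $B<n$. One step of the swap phase of Hajal et al. (2026) computes the gradient (4) at $\alpha^\lambda_{\mathbf x}$. It removes the selected point with the largest gradient and adds the unselected point with the smallest one. The phase stops when a selection repeats, and returns the visited selection that minimizes $D_\varepsilon(\alpha^\lambda_{\mathbf x},\hat\mu^{\mathcal D})$. FW-Swap runs this phase from several starting selections supplied by a Frank–Wolfe method.

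### 3.2 Approximation guarantees

Theorem 2 of Hajal et al. (2026) bounds the suboptimality of the output through a smoothness constant that depends on $\lambda/n$ and is not evaluated. We bound the divergence of the output itself, with explicit constants.

**Theorem 3** (Worst case of swap descent).

*(i) For every dataset with costs at most $M$, every $\lambda\in[0,1)$ and every starting selection, the output $\bar{\mathbf x}$ of the swap phase satisfies*
$$D_\varepsilon(\hat\mu_{\bar{\mathbf x}},\hat\mu^{\mathcal D})\le6\varepsilon\log\Big(1+\frac{e^{M/\varepsilon}(e^{M/\varepsilon}-1)}{2B}\Big)+2\lambda M.$$

*(ii) Let $M\ge4\varepsilon$ and $B\ge1+e^{2M/\varepsilon}$. There are a dataset of $2B$ points in $\mathbb R^3$, with costs at most $M$, and a starting selection such that, for all sufficiently small $\lambda\ge0$,*
$$D_\varepsilon(\hat\mu_{\bar{\mathbf x}},\hat\mu^{\mathcal D})\ge\frac{\varepsilon e^{2M/\varepsilon}}{20B}.$$

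The proof is in Appendix C. Suppose that the target divergence is a small fixed multiple of $\varepsilon$. Random selection reaches it with a budget of order $e^{M/\varepsilon}$, whereas the swap phase can need the square of that budget. In the instance of (ii), the algorithm exchanges two outliers back and forth and never visits half of the data.

## 4 Limitations

We note three limitations. First, Theorem 2(ii) and Proposition 1 leave a gap. For $M>\varepsilon/4$ and $\theta/\eta_*\le B<C_0(M/\varepsilon)e^{2M/\varepsilon}$, we know $V_B$ within a factor of two, but we do not know whether (8) holds. Second, the simplex instances have growing dimension, so optimization can still improve greatly on random selection for structured data. Third, Theorem 3(ii) uses an unfavorable starting selection. A better bound for FW-Swap may hold, but its proof would have to use the Frank–Wolfe phase.

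## 5 Conclusion

The dimension-free value of a labeling budget is governed by the ratio $(e^{M/\varepsilon}-1)/B$. For large budgets or large regularization, regular simplices are the hardest datasets, and no selection rule has a better worst case than uniform sampling. Adding one uniformly random starting selection to FW-Swap with $\lambda=0$ gives it this optimal guarantee in expectation, since it returns the best selection visited.

## References

- Adiprasito, K., Bárány, I., Mustafa, N., and Terpai, T. (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.* 64.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
- Genevay, A., Chizat, L., Bach, F., Cuturi, M., and Peyré, G. (2019). Sample complexity of Sinkhorn divergences. *AISTATS*.
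- Genevay, A., Peyré, G., and Cuturi, M. (2018). Learning generative models with Sinkhorn divergences. *AISTATS*.
- González-Sanz, A., Loubes, J.-M., and Niles-Weed, J. (2022). Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427.
- González-Sanz, A., Nutz, M., and Stromme, A. (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
- Hajal, R., Besançon, M., and Malick, J. (2026). Low-budget active learning through entropic optimal transport. arXiv:2610.01199.
- Harchaoui, Z., Liu, L., and Pal, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* 30.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kokot, A. and Luedtke, A. (2025). Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.
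- Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B., and Tamanini, L. (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.
- Leung, P. K., Okada, R., and Wong, S. L.-H. (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.
- Mena, G. and Niles-Weed, J. (2019). Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*.
- Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.
- Peyré, G. and Cuturi, M. (2019). Computational optimal transport. *Found. Trends Mach. Learn.* 11.
- Rigollet, P. and Stromme, A. (2025). On the sample complexity of entropic optimal transport. *Ann. Statist.* 53.
- Stromme, A. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.
- Yin, H., Qiu, Y., and Wang, X. (2025). Wasserstein coreset via Sinkhorn loss. *TMLR*.

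# Appendix

The proofs appear in increasing order of difficulty:

- Appendix A gives the **reductions** and treats the **simplex instances**;
- Appendix B proves the **stability estimate**, Theorem 1 and Theorem 2(i);
- Appendix C analyzes the **swap algorithm**;
- Appendix D proves the **exact formula** of Theorem 2(ii).

## A Auxiliary results

Dividing the cost by $\varepsilon$, we take $\varepsilon=1$ from now on and write $S$ and $D$. Then $q\le k\le1$.

It suffices to prove the upper bounds for finitely supported measures. Indeed, let $Q$ be a measurable map from the supports to a finite subset of them, with $|c(Qx,Qy)-c(x,y)|\le\delta$. Pushing a plan forward by $Q$ does not increase its KL term. Lifting a plan with a density that is constant on products of cells preserves this term. Hence $|S(Q_\#\alpha,Q_\#\beta)-S(\alpha,\beta)|\le\delta$ for all $\alpha,\beta$, and we may let $\delta\to0$.

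For a pair $(\alpha,\nu)$, shift the potentials so that $a=e^f\alpha$ has mass one, and put
$$Z(y)=\sum_xa(x)k(x,y)\in[q,1],\qquad b=\nu/Z.$$
Then $g=-\log Z$ and $f=-\log\sum_yk(\cdot,y)b(y)$, and the optimal plan is $a(x)k(x,y)b(y)$. Inserting $(f,g)$ in (2) shows that, for every $\beta$,
$$S(\alpha,\beta)\ge\alpha(f)-\beta(\log Z),\quad\text{with equality for }\beta=\nu.\tag{9}$$

The next lemma is a form of the comparison of Hoeffding (1963).

**Lemma 1** (Random subsets). *Let $\mathbf x$ be uniform on $\mathcal V_{n,B}$, and let $\hat\mu_B$ be sampled from $\hat\mu^{\mathcal D}$. Then $\mathbb E\,\Phi(\hat\mu_{\mathbf x})\le\mathbb E\,\Phi(\hat\mu_B)$ for every convex $\Phi$.*

*Proof.* Draw $B$ independent indices and complete their range uniformly at random to a set of size $B$. By symmetry, the resulting $\mathbf x$ is uniform and $\mathbb E[\hat\mu_B\mid\mathbf x]=\hat\mu_{\mathbf x}$. Apply Jensen's inequality. ∎

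*Proof of Proposition 1.* By symmetry, $a=\hat\mu_{\mathbf x}$ for the pair $(\hat\mu_{\mathbf x},\hat\mu^{\mathcal D})$. Thus $Z=q(1+\eta)$ on the selection and $Z=q$ elsewhere. Applying (9) to this pair and to the two self-transport problems gives
$$S(\hat\mu_{\mathbf x},\hat\mu^{\mathcal D})=M-tL,\qquad S(\hat\mu_{\mathbf x},\hat\mu_{\mathbf x})=M-L,\qquad S(\hat\mu^{\mathcal D},\hat\mu^{\mathcal D})=M-\log(1+t\eta).\tag{10}$$
This proves (5). At $t=0$, its right side has value $L/2$ and derivative $\eta/2-L$, which proves the first claim.

For $L\ge1$, take $n=\lceil2LB\rceil$, so that $1/(3L)\le t\le1/(2L)$. Since $1+t\eta\ge t(1+\eta)$, we have
$$tL\le\tfrac12,\qquad\log(1+t\eta)\ge L-\log(3L).\tag{11}$$
The second claim follows. ∎

## B Stability and bias of the entropic cost

**Lemma 2** (Stability of the scalings). *Let $Z$ and $Z'$ correspond to $(\alpha,\nu)$ and $(\alpha',\nu)$, and suppose that $\frac12\|\alpha-\alpha'\|_1\le\tau$. Then, for every $y$,*
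$$\frac{Z(y)}{Z'(y)}\le1+\theta\tau\,\frac{1/Z'(y)}{\nu(1/Z')}\le1+\frac{\theta\tau}q.$$

*Proof.* We compare the two optimal plans $\pi,\pi'$ across a cut. Let $U=\{a>a'\}$ and $F=\{b'>b\}$. Since $a$ and $a'$ have mass one,
$$d:=(a-a')(U)=(a'-a)(U^c).$$
On $U\times F^c$ we have $\pi-\pi'\ge q(a-a')\otimes b$. On $U^c\times F$ we have $\pi'-\pi\ge q(a'-a)\otimes b'$.

The marginal constraints give $\pi(U\times F^c)-\pi(U^c\times F)=\alpha(U)-\nu(F)$, and likewise for $\pi'$. Subtracting these two identities yields
$$\tau\ge(\pi-\pi')(U\times F^c)+(\pi'-\pi)(U^c\times F)\ge qd\,\big(b(F^c)+b'(F)\big)\ge qd\,\nu(1/Z').$$
Since $k$ takes values in $[q,1]$, we get $Z(y)-Z'(y)\le(1-q)d\le\theta\tau/\nu(1/Z')$. Divide by $Z'(y)$. The last bound of the lemma follows from $q\le Z'\le1$. ∎

The weight $(1/Z')/\nu(1/Z')$ can be as large as $1/q$, but its mean under $\nu$ is one. Sampling only involves the mean, while the swap rule selects extreme points. This is the source of the different exponents in Theorems 2 and 3.

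The next proof uses the replace-one argument from the theory of algorithmic stability (Bousquet and Elisseeff, 2002).

**Lemma 3** (Decoupling). *Let $P$ be a Markov kernel with $\mu P=\nu$. Then*
$$\mathbb E\big[S(\hat\mu_B,\nu)-S(\hat\mu_B,\hat\mu_BP)\big]\le L.$$

*Proof.* Let $X_1,\dots,X_B$ be the sample, and let $Z$ correspond to $(\hat\mu_B,\nu)$. Given the sample, draw $Y\sim P(X_1,\cdot)$. By (9) and exchangeability, the left side is at most
$$\mathbb E\,(\hat\mu_BP-\nu)(\log Z)=\mathbb E\log Z(Y)-\mathbb E\,\nu(\log Z).$$
Replace $X_1$ by an independent copy, and call the resulting function $Z'$. It has the same law as $Z$ and is independent of $Y\sim\nu$. Hence $\mathbb E\,\nu(\log Z)=\mathbb E\log Z'(Y)$. Lemma 2 with $\tau=1/B$ and Jensen's inequality give
$$\mathbb E\log\frac{Z(Y)}{Z'(Y)}\le\log\Big(1+\eta\,\mathbb E\frac{1/Z'(Y)}{\nu(1/Z')}\Big)=L.\qquad∎$$

*Proof of Theorem 1.* Taking $P$ to be the identity gives (7). The lower bound in (6) follows from convexity.

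For the upper bound, let $P$ be the conditional law of the optimal plan for $(\mu,\nu)$. The plan $\hat\mu_B(dx)P(x,dy)$ gives
$$S(\hat\mu_B,\hat\mu_BP)\le\int\Big[\int c(x,y)P(x,dy)+\mathrm{KL}(P(x,\cdot),\nu)\Big]d\hat\mu_B(x)-\mathrm{KL}(\hat\mu_BP,\nu).$$
The integral has expectation $S(\mu,\nu)$. Thus $\mathbb E\,S(\hat\mu_B,\hat\mu_BP)\le S(\mu,\nu)$, and Lemma 3 proves (6).

For optimality, let $\mu=\nu$ be uniform on $\mathtt{RS}(n)$. As $n\to\infty$, the sample points are distinct with probability tending to one. By (10), the left side of (7) then tends to $L$. For $L\ge1$ and $n=\lceil2LB\rceil$, Lemma 1, (10) and (11) show that the bias is at least $L-\log(3L)-\frac12$. ∎

*Proof of Theorem 2(i).* The average of (6), with $\nu=\mu$, and (7) is $\mathbb E\,D(\hat\mu_B,\mu)\le L$. Lemma 1 and Proposition 1 give the other inequalities. ∎

## C Analysis of the swap algorithm

Write $\mu=\hat\mu^{\mathcal D}$.

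*Proof of Theorem 3(i).* Suppose that $\frac12\|\alpha-\alpha'\|_1\le\tau$, and put $\ell=\log(1+\theta\tau/q)$. Replacing the first marginal $\alpha$ by $\alpha'$ changes $g$ by at most $\ell$ in supremum norm, by Lemma 2 applied in both directions. The formula for $f$ in terms of $b$ gives the same bound for $f$.

So a change of size $\tau$ in either marginal changes each potential by at most $2\ell$ in oscillation. Passing from $(\alpha,\alpha)$ to $(\alpha',\alpha')$ takes two such changes. By (4),
$$\operatorname{osc}(h_\alpha-h_{\alpha'})\le6\log(1+\theta\tau/q).\tag{12}$$

Let the swap computed at $\bar{\mathbf x}$ remove $y_i$ and add $y_j$. Put
$$\alpha_t=\alpha^\lambda_{\bar{\mathbf x}}+\frac{t(1-\lambda)}B(\delta_{y_j}-\delta_{y_i}),\qquad\gamma=h_{\alpha_0}(y_i)-h_{\alpha_0}(y_j).$$
The successor of $\bar{\mathbf x}$ is a visited selection, so $D(\alpha_1,\mu)\ge D(\alpha_0,\mu)$. By (12) and concavity of the logarithm,
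$$0\le\int_0^1\big(h_{\alpha_t}(y_j)-h_{\alpha_t}(y_i)\big)dt\le-\gamma+6\log\Big(1+\frac\theta{2qB}\Big).$$

Convexity and $D(\mu,\mu)=0$ give $D(\alpha_0,\mu)\le(\alpha_0-\mu)(h_{\alpha_0})$. The right side is $(1-\lambda)(1-B/n)$ times the difference between the averages of $h_{\alpha_0}$ over selected and unselected points. That difference is at most $\gamma$.

Finally, gradients have oscillation at most $2M$. Convexity therefore gives $D(\hat\mu_{\bar{\mathbf x}},\mu)\le D(\alpha_0,\mu)+2\lambda M$. ∎

*Proof of Theorem 3(ii).* We have $q<1/50$. Put
$$m=\frac1{B-1},\qquad v=\frac m{q^2}\le1,\qquad k_0=\frac1{1+v/4}.$$
Take four points $y_+,y_-,o_1,o_2$ with $c(y_+,y_-)=c_0:=\log(1+v/4)$ and all other pairwise costs equal to $M$. They form a tetrahedron with five equal edges and one shorter edge.

The dataset contains $B-1$ copies of each of $y_\pm$ and one copy of each outlier $o_1,o_2$. Start from all copies of $y_+$ together with $o_1$. The selection $\alpha$ and the measure $\mu$ then have weights proportional to $(1,0,m,0)$ and $(1,1,m,m)$. We first take $\lambda=0$.

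*The gradient.* For $t>0$ define
$$Z_t=k(y_+,\cdot)+t\,k(o_1,\cdot)=(1+qt,\ k_0+qt,\ q+t,\ q+qt),$$
$$b_t=(1,1,m,m)/Z_t,\qquad W_t=\sum_yk(\cdot,y)b_t(y).$$
Let $t_0$ and $t_1$ be the values of $a(o_1)/a(y_+)$ for the pairs $(\alpha,\alpha)$ and $(\alpha,\mu)$. Then $h_\alpha=\log(Z_{t_0}/W_{t_1})$ up to a constant. The marginal constraints read
$$t_0(q+t_0)=m(1+qt_0),\qquad t_1W_{t_1}(o_1)=mW_{t_1}(y_+).\tag{13}$$
Since $q\le k\le1$, they imply $t_0,t_1\le m/q=vq$. The first then gives $m\le2qt_0$, that is, $t_0\ge vq/2$. In particular,
$$\frac{1+t_0}{k_0}\le1+0.3v<1+\frac{t_0}q.\tag{14}$$

*The point removed is $o_1$.* The function $t\mapsto tW_t(o_1)$ is strictly increasing. At $t_1$ it equals $2m$, which is the share of $o_1$ in the total weight $2+2m$. By (13), we have $qt_0/(1+qt_0)=mq/(q+t_0)$. Therefore
$$t_0W_{t_0}(o_1)=m+\frac{qt_0}{k_0+qt_0}+\frac{mt_0}{1+t_0}\le m\Big(1+\frac1{k_0(1+t_0/q)}+\frac{t_0}{1+t_0}\Big)<2m,$$
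where the last step is (14). Hence $t_1>t_0$, and (13) gives $h_\alpha(o_1)-h_\alpha(y_+)=\log(t_1/t_0)>0$.

*The point added is $o_2$.* By (14), $Z_{t_0}(o_2)/Z_{t_0}(y_-)\le q(1+0.3v)$. On the other hand, $W_{t_1}(y_-)\le1+\frac54+2q^2<2.3$, and
$$\frac{W_{t_1}(o_2)}q-W_{t_1}(y_-)\ge\Big(\frac1q-q\Big)b_{t_1}(o_2)=\frac{v(1-q^2)}{1+t_1}\ge0.98v.$$
Thus $W_{t_1}(o_2)/W_{t_1}(y_-)\ge q(1+0.4v)$, which gives $h_\alpha(o_2)<h_\alpha(y_-)$.

*The output.* The first step exchanges $o_1$ for $o_2$. By symmetry, the second step reverses it, and the algorithm stops. The inequalities above are strict, so by (12) the same happens for small $\lambda>0$.

The two visited selections have equal divergence. Half of the mass of $\mu$ lies at cost at least $c_0$ from the support of $\alpha$, so $S(\alpha,\mu)\ge c_0/2$. Product plans give $S(\alpha,\alpha)\le2M/B$ and $S(\mu,\mu)\le c_0/2+2M/B$. Since $1/B\le vq^2$ and $M\ge4$,
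$$D(\alpha,\mu)\ge\frac{c_0}4-\frac{2M}B\ge v\Big(\frac{\log(5/4)}4-8e^{-8}\Big)\ge\frac v{20}\ge\frac1{20q^2B}.\qquad∎$$

## D The exact worst-case value

Fix a finitely supported $\mu$. All kernels act on $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$. Let $p$ be the self-transport potential of $\mu$, and put
$$u=e^p,\qquad K(x,y)=u(x)k(x,y)u(y).$$
The kernel $K$ is symmetric, pointwise positive and positive semidefinite, and $K1=1$. Hence
$$K(x,y)=1+\sum_j\sigma_je_j(x)e_j(y),\qquad0\le\sigma_j<1,$$
where $(e_j)$ is an orthonormal basis of the mean-zero functions. We write
$$\Lambda_j=\frac{\sigma_j}{1-\sigma_j},\qquad T_1=\sum_j\sigma_j,\qquad T_2=\sum_j\sigma_j^2,\qquad T=\sum_j\frac{\sigma_j^2}{1-\sigma_j^2}.$$

The operator $K(I-K^2)^{-1}$ is known to govern the second-order behavior of $D$ (González-Sanz et al., 2022; Lavenant et al., 2024; Kokot and Luedtke, 2025). An expansion with an additive remainder would not give (8). We need errors proportional to $T$, so that they vanish along the extremal sequence.

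Define $\omega=u/\mu(u)$ and $s=q\,\mu(u)\,u$. The identity $1/u(x)=\int k(x,y)u(y)\,d\mu(y)$ shows that
$$q\le s\le1,\qquad\omega=\frac s{\mu(s)}\in\Big[q,\frac1q\Big],\qquad\omega(x)s(y)\le K(x,y)\le\frac{\omega(x)s(y)}q.\tag{15}$$
Also, $\mu(\omega)=1$, and $\omega(x)s(y)=qu(x)u(y)$ is symmetric.

The next proof separates this rank-one part from $K$, as in the splitting of Markov chains (Nummelin, 1978).

**Lemma 4** (Trace inequality). *We have*
$$\sum_j\Lambda_j+\frac q\theta\sum_j\Lambda_j^2\le\theta.\tag{16}$$
*Moreover, for every $x$,*
$$\sum_j\Lambda_je_j(x)^2\le q^{-2},\qquad\sum_j\Lambda_j^2e_j(x)^2\le4q^{-2}.\tag{17}$$

*Proof.* Let $R(x,y)=K(x,y)-s(x)\omega(y)$. By (15),
$$0\le R(x,y)\le\theta s(x)\omega(y),\qquad R1=1-s\le1-q.$$
Thus $(I-R)^{-1}=\sum_{l\ge0}R^l$ preserves positivity and maps $s$ to $1$. Let $G=(I-R)^{-1}R$. Applying $(I-R)^{-1}$ to the bound on $R(\cdot,y)$ gives
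$$0\le G(x,y)\le\theta\omega(y)\le\theta/q.\tag{18}$$

Put $v=(I-R)^{-1}e_j$. By symmetry, $\langle v,s\rangle=\langle e_j,1\rangle=0$, so $Kv=Rv$ and $(I-K)v=e_j$. It follows that $Ge_j=v-e_j$ equals $\Lambda_je_j$ plus a constant. With $\bar G=\iint G\,d\mu\,d\mu$, centering in both variables gives
$$H(x,y):=G(x,y)-G1(x)-G1(y)+\bar G=\sum_j\Lambda_je_j(x)e_j(y).$$
By (18),
$$\sum_j\Lambda_j=\int G(x,x)\,d\mu(x)-\bar G\le\theta-\bar G,\qquad\sum_j\Lambda_j^2\le\iint G^2\,d\mu\,d\mu\le\frac\theta q\bar G.$$
These two bounds prove (16).

Next, $H(x,x)\le\theta/q+\theta\le q^{-2}$, which is the first bound in (17). Finally, $G\omega=1/\mu(s)-\omega\le1/q$, so (18) gives $\|G(x,\cdot)\|^2\le\theta/q\le q^{-2}$. The function $H(x,\cdot)$ is the mean-zero part of $G(x,\cdot)-\int G(x',\cdot)\,d\mu(x')$. Its norm is therefore at most $2/q$, which is the second bound. ∎

Let $\hat\mu=\hat\mu_B$ be the empirical measure of $X_1,\dots,X_B$, and put $\rho=\frac1B\sum_iK(X_i,\cdot)$. We decompose
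$$2\,\mathbb E\,D(\hat\mu,\mu)=\Delta_{\rm self}+2\Delta_{\rm cross},$$
where
$$\Delta_{\rm self}=S(\mu,\mu)-\mathbb E\,S(\hat\mu,\hat\mu),\qquad\Delta_{\rm cross}=\mathbb E\,S(\hat\mu,\mu)-S(\mu,\mu).$$

**Lemma 5** (Self-transport term). *With $\delta=1/(q^2B)$,*
$$\Delta_{\rm self}\le\log\Big(1+\frac{T_1}B\Big)-\Big(\frac12-2\delta\Big)_+\frac{T_2}B.$$

*Proof.* Test (2) for $S(\hat\mu,\hat\mu)$ with $f=g=p-\frac12\log\rho$. The inequality between the geometric and arithmetic means gives
$$\iint\frac{K(x,y)}{\sqrt{\rho(x)\rho(y)}}\,d\hat\mu\,d\hat\mu\le\iint\frac{K(x,y)}{\rho(x)}\,d\hat\mu\,d\hat\mu=1.$$
Hence $S(\hat\mu,\hat\mu)\ge2\hat\mu(p)-\hat\mu(\log\rho)$. Since $S(\mu,\mu)=2\mu(p)$, we obtain $\Delta_{\rm self}\le\mathbb E\log\rho(X_1)$. As $\mathbb E\,\rho(X_1)=1+T_1/B$, Jensen's inequality settles the case $\delta\ge1/4$.

Let $\delta<1/4$, and condition on $X_1=x$. Write $\rho(x)=m+W$, where
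$$m=1+\frac{K(x,x)-1}B\in[1,1+\delta],\qquad W=\frac1B\sum_{i\ge2}\big(K(X_i,x)-1\big).$$
The summands of $W$ are independent and centered, and $K\le q^{-2}$. Thus $\mathbb E\,W^3\le\delta\,\mathbb E\,W^2$. Using $\log(1+z)\le z-z^2/2+z^3/3$ for $z>-1$, we get
$$\mathbb E\log(m+W)\le\log m-\Big(\frac1{2m^2}-\frac\delta{3m^3}\Big)\mathbb E\,W^2\le\log m-\Big(\frac12-\frac43\delta\Big)\mathbb E\,W^2.$$
Now average over $x$. The mean of $\log m$ is at most $\log(1+T_1/B)$. The mean of $\mathbb E\,W^2$ is $(B-1)T_2/B^2\ge(1-\delta)T_2/B$. Finally, $(\frac12-\frac43\delta)(1-\delta)\ge\frac12-2\delta$. ∎

For the cross term we subtract the linear response of the plan, which leaves a degenerate $U$-statistic. Related decompositions appear in Harchaoui et al. (2024). Step 1 below is a strong concavity argument in the spirit of Rigollet and Stromme (2025).

**Lemma 6** (Cross term). *For every $B\ge1$,*
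$$2\Delta_{\rm cross}\le\frac{1+M}{q^2}\,\frac{T_2}B.\tag{19}$$
*There is an absolute constant $C_1\ge12$ such that, for $B\ge C_1(1+M)q^{-2}$,*
$$2\Delta_{\rm cross}\le\frac54\,\frac TB.\tag{20}$$

*Proof.*

*Step 1: a dual identity.* Let $(f,g)$ be optimal for $(\hat\mu,\mu)$. On $[B]\times\operatorname{supp}\mu$, define
$$\pi_0(i,y)=\tfrac1BK(X_i,y)\mu(y),\qquad\psi=g-p,\qquad w(i,y)=(f-p)(X_i)+\psi(y).$$
Both $\pi_0$ and the optimal plan $e^w\pi_0$ have a uniform first marginal. So $\min w(i,\cdot)\le0\le\max w(i,\cdot)$ for each $i$. Since $\operatorname{osc}\psi\le2M$, this gives $|w|\le2M$.

Let $\phi(w)=e^w-1-w$. The second marginal of $\pi_0$ is $\rho\mu$, and $\int\phi(w)\,d\pi_0=-\int w\,d\pi_0$. Therefore
$$J:=S(\hat\mu,\mu)-\hat\mu(p)-\mu(p)=-\langle\psi,\rho-1\rangle-\int\phi(w)\,d\pi_0,\tag{21}$$
and $\mathbb E\,J=\Delta_{\rm cross}$.

We use the inequality $\phi(w)\ge w^2/(2+|w|)$. It is clear for $w\ge0$, and for $w=-t<0$ it is the classical bound $e^{-t}\ge(2-t)/(2+t)$. Together with (15), it yields
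$$\int\phi(w)\,d\pi_0\ge\frac{\hat\mu(\omega)}{2(1+M)}\min_{t\in\mathbb R}\int(\psi-t)^2s\,d\mu.$$
Completing the square shows that, for every mean-zero function $r$ and every $\beta>0$,
$$-\langle\psi,r\rangle-\beta\int\phi(w)\,d\pi_0\le\frac{1+M}{2\beta\,\hat\mu(\omega)}\,\mu(r^2/s).\tag{22}$$
Take $r=\rho-1$ and $\beta=1$. Since $\omega,s\ge q$ and $\mathbb E\|\rho-1\|^2=T_2/B$, we obtain (19).

*Step 2: the linear response.* Assume from now on that $B\ge12q^{-2}$, and put $N=B-1$. The letter $C$ denotes absolute constants. Define
$$\xi(x',x,y)=\sum_j\frac{\sigma_j}{1-\sigma_j^2}\,e_j(x')\big(\sigma_je_j(x)-e_j(y)\big).$$
The relation $Ke_j=\sigma_je_j$ gives
$$\int\xi\,d\mu(x')=0,\qquad\int K(x,y)\,\xi\,d\mu(y)=0,\qquad\int K(x,y)\,\xi\,d\mu(x)=1-K(x',y).\tag{23}$$
Orthonormality, (17) and the Cauchy–Schwarz inequality give
$$\iiint K(x,y)\,\xi^2\,d\mu^{\otimes3}=T,\qquad|\xi|\le2q^{-2},\qquad\int\xi^2\,d\mu(x')\le16q^{-2}.\tag{24}$$

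Set $\zeta(x',x,y)=K(x,y)\,\xi(x',x,y)+K(x',y)-1$, and
$$z(i,y)=\frac1N\sum_{l\ne i}\xi(X_l,X_i,y),\qquad r(y)=\frac1{BN}\sum_{i}\sum_{l\ne i}\zeta(X_l,X_i,y).$$
Then $r=\rho-1+\frac1B\sum_iK(X_i,\cdot)\,z(i,\cdot)$. By the second identity in (23), $\mu(r)=0$ and $\int wz\,d\pi_0=\langle\psi,r-\rho+1\rangle$. Insert this in (21), and apply (22) with $\beta=1/10$:
$$J\le\int\Big(wz-\frac9{10}\phi(w)\Big)d\pi_0+\frac{5(1+M)}{\hat\mu(\omega)}\,\mu(r^2/s).\tag{25}$$

*Step 3: the main term.* For $|w|\le2M$ and real $z$, we claim that
$$wz-\tfrac9{10}\phi(w)\le\tfrac{11}{18}z^2+100(1+M)z^4.\tag{26}$$
The left side is at most
$$|wz|-\frac{9w^2}{10(2+|w|)}\le\frac5{18}(2+|w|)z^2.$$
This proves (26) when $|w|\le1/5$. If $|w|>1/5$ and the left side is positive, then $|z|>9/110>1/13$. The last bound is then at most $\frac59(1+M)\cdot169z^4$, which proves (26).

Given $X_i$ and $y$, the variable $z(i,y)$ is an average of $N$ independent centered terms. By (24),
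$$\mathbb E\int z^2\,d\pi_0=\frac TN,\qquad\mathbb E\int z^4\,d\pi_0\le\frac TN\Big(\frac{48}{q^2N}+\frac4{q^4N^2}\Big)\le\frac{CT}{q^2B^2}.\tag{27}$$

*Step 4: the residual.* By (23), $\zeta$ has mean zero in each of $x'$ and $x$, and it is the centering of $K(x,y)\xi$ in $x$. Put $A(y)=\iint\zeta^2\,d\mu(x')\,d\mu(x)$. By (15), $K(x,y)/s(y)\le q^{-2}$, so (24) gives
$$\mu(A/s)\le q^{-2}T.$$
In the expansion of $\mathbb E\,r(y)^2$, only terms with the same unordered pair of indices survive. Hence $\mathbb E\,r(y)^2\le2A(y)/(BN)$.

Consider the event $\Omega=\{\hat\mu(\omega)<1/4\}$. The variables $q\omega(X_i)$ lie in $[0,1]$ and have mean $q$. Fix two indices. On $\Omega$, the sum of the other $B-2\ge B/2$ variables is less than half of its mean. By Chernoff's bound, $\Omega$ has conditional probability at most $e^{-qB/16}$ given the two fixed sample points. Since $r(y)^2$ is at most the average of the terms $\zeta(X_l,X_i,y)^2$, we get
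$$\mathbb E\big[r(y)^2\mathbf 1_\Omega\big]\le A(y)\,e^{-qB/16}.$$
We always have $\hat\mu(\omega)\ge q$. Therefore
$$\mathbb E\,\frac{\mu(r^2/s)}{\hat\mu(\omega)}\le\frac T{q^2}\Big(\frac8{BN}+\frac{e^{-qB/16}}q\Big)\le\frac{CT}{q^2B^2}.\tag{28}$$
The last step uses $q\ge B^{-1/2}$ and $\sqrt B\,e^{-\sqrt B/16}\le C/B^2$.

Combining (25)–(28) gives
$$2\Delta_{\rm cross}\le\Big(\frac{11}9+\frac{C(1+M)}{q^2B}\Big)\frac TB.$$
Since $11/9<5/4$, this proves (20) for a sufficiently large absolute constant $C_1$. ∎

*Proof of Theorem 2(ii).* By part (i), it suffices to show that $\Delta_{\rm self}+2\Delta_{\rm cross}\le L$. Concavity of the logarithm and (16) give
$$L-\log\Big(1+\frac{T_1}B\Big)\ge\frac{\theta-T_1}{B(1+\eta)}\ge\frac1{B(1+\eta)}\Big(\sum_j\frac{\sigma_j^2}{1-\sigma_j}+\frac q\theta T_2\Big).\tag{29}$$

*Large regularization.* Suppose that $M\le1/4$, so that $q\ge3/4$. Since $1+\eta\le1/q$, the right side of (29) is at least $q(1+q/\theta)T_2/B$. By Lemma 5 and (19), it is enough to have
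$$1+\frac{q^2}{1-q}\ge\frac{1+M}{q^3}.$$
The left side is at least $13/4$ and the right side is at most $80/27$, so this holds.

*Large budget.* Suppose that $M>1/4$, and take $C_0=5C_1$. Then $B\ge C_1(1+M)q^{-2}$, and $\eta\le\delta\le1/12$. By Lemma 5, (20) and (29), it is enough to have, for all $\sigma\in[0,1)$,
$$\frac1{1+\delta}\,\frac{\sigma^2}{1-\sigma}+\Big(\frac12-2\delta\Big)\sigma^2\ge\frac54\,\frac{\sigma^2}{1-\sigma^2}.$$
This follows from
$$\frac{1+\sigma}{1+\delta}+\Big(\frac12-2\delta\Big)(1-\sigma^2)\ge\frac54.$$
The left side is concave in $\sigma$. It is at least $\frac32-3\delta\ge\frac54$ at $\sigma=0$, and it equals $2/(1+\delta)>\frac54$ at $\sigma=1$.

In both cases $\overline V_B\le L/2$, which proves (8). ∎
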